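\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}

\title{\LARGE \bf Undecidability in Restart POMDPs\\ with Arbitrarily Weak Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Restart POMDP the controller either waits, or resets the hidden state and sees its new value. When waiting brings no information and costs deteriorate, thresholds in the elapsed time are known to be optimal. We add a sensor whose signal probabilities are within $\delta$ of uniform, and study the average cost of finite models with rational data. For every $\delta>0$, we construct one totally ordered, stochastically monotone, geometrically ergodic model without downward moves for which it is undecidable, given the sensor, whether a threshold policy is optimal. If ergodicity is dropped and downward moves are allowed, the optimal cost cannot even be approximated. With binary signals and a fixed number of states, and still under monotonicity and one-step cost deterioration, its possible values are exactly the upper semicomputable numbers in $[0,1]$. Within this class, approximation becomes possible under any one of three conditions: geometric ergodicity, absence of downward moves, or monotonicity of the sensor.
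\end{abstract}

\section{Introduction}

A machine that awaits replacement is rarely completely unobserved. Vibration readings or the quality of its output carry some information, although it may be very little. The Restart POMDP of Avrachenkov, Piunovskiy and Zhang \cite{APZ26} is the limiting case in which nothing is observed between restarts. They prove that, under one-step cost deterioration, geometric ergodicity and a dominating transient gain, it is average optimal to restart when the elapsed time reaches a threshold, and they bound this threshold explicitly. It is natural to ask for a criterion that tells when such a policy remains optimal in the presence of a weak sensor, and for a method that computes the optimal cost when it does not. We show that no algorithmic criterion exists, and that the optimal cost itself may be uncomputable.

With a sensor, the information of the controller consists of the last revealed state and the word of signals received since. A restart lets the controller discard unfavourable words. Under the average cost criterion, it can therefore afford to wait for any word of positive probability, however rare. We make this precise by reducing the problem to finite stopping problems together with one extremal problem over all signal words.

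Our first result (Theorem~\ref{thm:threshold}) concerns the threshold structure. For each bound $\delta$ on the strength of the sensor, there is one finite model that satisfies all the hypotheses considered in \cite{APZ26} and for which it is undecidable whether a given sensor allows any improvement on the threshold policies. Our second result (Theorem~\ref{thm:main}) identifies the optimal average costs of totally ordered, stochastically monotone models with one-step cost deterioration and weak binary sensors. Without ergodicity, they are exactly the upper semicomputable numbers in $[0,1]$, and no algorithm distinguishes cost $0$ from cost close to $1$. The examples for this result have two absorbing states, downward moves and a nonmonotone sensor. Theorem~\ref{thm:positive} shows that the lack of ergodicity and the other two features are all unavoidable in this class.

We now turn to earlier work. Control limit rules for replacement go back to \cite{D63}, and structural results with noisy observations to \cite{W79,L87}. For general POMDPs, the average value cannot be approximated \cite{MHC03}, although finite-memory policies approach it from one side \cite{CSZ22}. The reduction in \cite{MHC03} uses the actions to drive a probabilistic automaton, whereas our controller can only stop an uncontrolled monotone chain. Approximation algorithms were found recently for revealing POMDPs \cite{ACL26}, under a Doeblin condition \cite{CLSZ26}, and for reachability in posterior-deterministic POMDPs \cite{F26}. By Theorem~\ref{thm:main}, the option to regenerate and reveal the state at any time does not suffice for such an algorithm.

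The closest technical result is in \cite{CKMP}: the supremum of the likelihood ratio of two labelled Markov chains cannot be approximated. No monotonicity or bound on the informativeness of the labels is imposed there. We borrow three ideas. Signed matrices are made positive in the manner of \cite{T69}. A small violation of an inequality is amplified by repetition, as in \cite{BT00}. Diophantine equations are encoded in letter counts, as is done for triangular probabilistic automata in \cite{B19}. The new work lies in carrying out such encodings exactly inside a stochastically monotone chain whose signals are almost uniform.

\section{Restart POMDP with a sensor}

Let ${\bf X}$ and ${\bf Y}$ be finite sets of states and signals. A model consists of a Markov kernel $P$ on ${\bf X}$, a restart distribution $\nu$, a running cost $F:{\bf X}\to[0,1]$, a restart cost $G\ge0$, and a sensor $R(y|x)$, which is a stochastic kernel on ${\bf Y}$ given ${\bf X}$. \emph{All data are rational.} The initial state $X_0\sim\nu$ is observed. At time $t$ the controller selects one of two actions:
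\begin{itemize}
\item $n$ (\emph{no intervention}): it pays $F(X_t)$, the state moves to $X_{t+1}\sim P(\cdot|X_t)$, and only a signal $O_{t+1}\sim R(\cdot|X_{t+1})$ is observed;
\item $r$ (\emph{restart}): it pays $F(X_t)+G$, and an independent state $X_{t+1}\sim\nu$ is drawn and observed.
\end{itemize}
Policies may be randomized and may use the whole observed history. The optimal average cost is
\[
J:=\inf_\pi\limsup_{T\to\infty}\frac1T\,\EE^\pi\sum_{t=0}^{T-1}\big(F(X_t)+G\,{\bf 1}\{A_t=r\}\big).
\]
The optimal $\gamma$-discounted cost is denoted by $V_\gamma$. If $R(\cdot|x)$ does not depend on $x$, this is the finite case of the model in \cite{APZ26}.

\begin{definition}
The sensor is \emph{$\delta$-weak} if $|R(y|x)-1/|{\bf Y}||\le\delta$ for all $x,y$. A \emph{threshold policy} ignores the signals and restarts when the time elapsed since the last revealed state $z$ reaches some $k^\star(z)\in\{0,1,\dots,\infty\}$.
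\end{definition}

The hypotheses of \cite{APZ26} take the following form here.

\begin{assumption}[One-step cost deterioration]\label{a1}
$PF\ge F$.
\end{assumption}

Under Assumption~\ref{a1}, $P^kF$ increases to a function $L$ with $PL=L$ and $F\le L\le1$.

\begin{assumption}[Geometric ergodicity]\label{a2}
$L$ is constant and $P^kF\to L$ geometrically fast.
\end{assumption}

\begin{assumption}[Transient gain dominates]\label{a3}
For some $m$, $\sum_{k=0}^m(\nu L-\nu P^kF)>G>0$.
\end{assumption}

Given a partial order on ${\bf X}$, we call the model \emph{monotone} if $F$ is nondecreasing and $P$ maps nondecreasing functions to nondecreasing functions. It has \emph{no downward moves} if $P(x'|x)>0$ implies $x'\ge x$.

A real number $\theta$ is \emph{upper semicomputable} if the set of rationals greater than $\theta$ is recursively enumerable. Some such numbers are not computable. An example is $1-\sum_{e\in E}4^{-e}$, where $E\subset\mathbb N:=\{1,2,\dots\}$ is the halting set.

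We use the Davis--Putnam--Robinson--Matiyasevich theorem in its universal form \cite{M93}. There are $d\ge2$ and an integer polynomial $U(e,n_1,\dots,n_d)=U_e({\bf n})$ with the following property. From any program enumerating a set $S\subseteq\mathbb N^2$, one can compute an integer $e$ such that
\begin{equation}\label{eq:mrdp}
S=\{(n_1,n_2):\ U_e({\bf n})=0\text{ for some }n_3,\dots,n_d\in\mathbb N\}.
\end{equation}
In particular, it is undecidable whether $U_e$ has a zero in $\mathbb N^d$. We put $D:=2\deg U$.

\section{Reduction to stopping problems}

From now on, $\PP$ and $\EE$ refer to the chain that starts from $\nu$ and is never restarted. Stopping times refer to the filtration $\sigma(X_0,O_1,\dots,O_k)$. Under Assumption~\ref{a1}, define
\begin{align*}
J_H&:=\min_{\tau\le H}\frac{\EE\sum_{k=0}^\tau F(X_k)+G}{\EE\tau+1},\\
\Delta_H&:=\sum_{k>H}\nu P^k(L-F),\\
\ell(z,w)&:=\EE[L(X_k)\mid X_0=z,\ O_1\cdots O_k=w],
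\end{align*}
where $k=|w|$ in the last line. Let $\beta$ be the infimum of $\ell(z,w)$ over all pairs $(z,w)$ of positive probability.

The numbers $J_H$ are computable rationals. Since $PF\ge F$, the function $F$ is constant on each recurrent class, so $L-F$ vanishes there. Hence $L$ and $\Delta_H$ are obtained from rational linear systems on the transient states, and $\Delta_H\to0$ geometrically.

\begin{lemma}\label{lem:red}
Under Assumption~\ref{a1}, $J_H\downarrow J$ as $H\to\infty$, $(1-\gamma)V_\gamma\to J$ as $\gamma\uparrow1$, and
\begin{equation}\label{eq:red}
\min\{\beta,J_H\}-\Delta_H\le J\le\min\{\beta,J_H\}.
\end{equation}
In particular, $J$ is an upper semicomputable number in $[0,1]$. If $PF=F$, then $J=\beta$.
\end{lemma}

\begin{proof}
Let $J_\infty:=\lim_H J_H$. Repeating the best rule $\tau\le H$ after every restart gives the average cost $J_H$, by the renewal reward theorem. The normalized discounted cost of this policy has the same limit. Thus $J\le J_\infty$ and $\limsup_{\gamma\uparrow1}(1-\gamma)V_\gamma\le J_\infty$.

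Conversely, take any policy and force a restart at time $T-1$, at an extra cost of at most $G$. The first $T$ steps split into complete cycles. Given the past, each cycle is governed by a mixture of bounded stopping times, so its expected cost is at least $J_\infty$ times its expected length. The expected cost of the original policy over $T$ steps is therefore at least $TJ_\infty-G$. This gives $J=J_\infty$ and, by Abel summation, $(1-\gamma)V_\gamma\ge J-(1-\gamma)G$.

Fix $(z,w)$ of positive probability. Let $\tau=H$ if $(z,w)$ is observed, and $\tau=|w|$ otherwise. As $H\to\infty$, the cost ratio of this rule tends to $\ell(z,w)$. Hence $J\le\beta$.

Next put $j:=\min\{\beta,J_H\}$, and let $\tau$ be any bounded stopping time. The rule $\tau\wedge H$ has ratio at least $j$, and $\EE[L(X_k)-j;\tau\ge k]\ge0$ for all $k$. Consequently,
\begin{align*}
\EE\sum_{k=0}^\tau(F(X_k)-j)+G&\ge\sum_{k>H}\EE[F(X_k)-j;\tau\ge k]\\
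&\ge-\Delta_H .
\end{align*}
Dividing by $\EE\tau+1\ge1$ proves \eqref{eq:red}. If $PF=F$, then $F=L$, so every ratio is at least $\beta$ and $J=\beta$.
\end{proof}

\begin{theorem}\label{thm:positive}
There is an algorithm that computes $J$ to any prescribed accuracy for the models that satisfy Assumption~\ref{a1} and at least one of the following conditions:
\begin{enumerate}
\item[(a)] Assumption~\ref{a2} holds;
\item[(b)] the model is monotone and has no downward moves;
\item[(c)] the model is monotone for a total order, ${\bf Y}\subset\mathbb Z$, and $R(\cdot|x)$ is stochastically nondecreasing in $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:red}, it suffices to compute $\inf_w\ell(z,w)$ for each $z$ in the support of $\nu$. In case (a) it equals $L$. In case (b), $L$ is nondecreasing, so $L(X_k)$ is a martingale with nondecreasing paths. It is therefore constant, and $\ell(z,w)=L(z)$.

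In case (c), couple the chains from all initial states monotonically by quantile transforms. Let $C$ be a recurrent class. A chain started at or below $\max C$ never exceeds it, and a chain started at or above $\min C$ never falls below it. A chain started in $[\min C,\max C]$ is in $C$ when the copy started at $\max C$ hits $\min C$. It follows that $z$ leads either to a single class, in which case $\ell(z,w)=L(z)$, or to exactly two classes $C<z<C'$. In the latter case the chain stays in $[\min C,\max C']$, and $\ell(z,w)$ is the posterior average of $L(C)$ and $L(C')$.

Consider the stationary means on $C$ and $C'$ of the nondecreasing function $x\mapsto\sum_y yR(y|x)$. If they differ, the signal sequence determines the final class almost surely. By L\'evy's zero-one law, the infimum is then $\min\{L(C),L(C')\}$. If they agree, this function is constant on $[\min C,\max C']$. Stochastically ordered laws with equal means coincide, so the signals carry no information and $\ell(z,w)=L(z)$. All these cases can be recognized in rational arithmetic.
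\end{proof}

\section{Undecidability of the threshold structure}

In the rest of the paper, we fix a rational $\delta\in(0,1/2)$ and put $\eta:=\delta/2$. In this section we build a machine that stores noisy copies of a few of its own signals. Posterior expectations then become polynomials in the signal counts. We also arrange that waiting along suitable words is exactly cost neutral, so that optimality depends on the sign of such a polynomial.

\subsection{The machine and its sensors}

Let ${\bf Y}:=\{1,\dots,d,\sharp,\flat\}$ and $q:=d+2$. Choose $K$ with $a:=(1-\eta)^K\le1/2$.

The set $W$ of \emph{working} states consists of, in increasing order:
\begin{itemize}
\item the states $z_0,\dots,z_{K-1}$;
\item the pairs $(u,0)<(u,1)$, where $u$ runs through the words over ${\bf Y}$ of length at most $D$, ordered first by length and then lexicographically;
\item a state $\omega$.
\end{itemize}
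Write $z_K:=(\emptyset,0)$. Define a kernel $P_0$ on $W$ as follows. It sends $z_k$ to $z_{k+1}$ for $k<K$, and it fixes $\omega$. At $(u,i)$ a fair coin is tossed. Tails leads to $(u,1)$. Heads leads to $(us,0)$ with a uniform letter $s\in{\bf Y}$, or to $\omega$ if $|u|=D$.

Take two ordered copies $W^\pm=\{x^\pm:x\in W\}$ and two more states $o,\top$. The state space is
\[
{\bf X}:\qquad W<W^-<W^+<o<\top .
\]
From $x\in W$, the kernel $P$ follows $P_0$ with probability $1-\eta$, and moves to each of $x^-,x^+$ with probability $\eta/2$. It sends $W^-$ to $o$, and it sends $W^+$, $o$ and $\top$ to $\top$. Let $\nu$ be concentrated at $z_0$, and let $F$ be the indicator of $\top$.

There are no downward moves. Two copies of the chain driven by the same random choices remain ordered, so the model is monotone. Assumptions~\ref{a1} and~\ref{a2} hold with $L=1$. Put
\begin{align}
\bar J&:=\nu P^{K+1}F=1-\frac{a(1-\eta/2)}{1-\eta}\in(0,1),\label{eq:Jbar}\\
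G&:=\sum_{k=0}^K(\bar J-\nu P^kF).\nonumber
\end{align}
Since $\nu P^kF$ is nondecreasing in $k$ and $\nu F=0$, we have $G>0$. Since $\bar J<1$, Assumption~\ref{a3} holds with $m=K$.

We now define the sensors. Put $\rho:=1-\eta/(1-a)\in[1-\delta,1)$, and let $R_0$ be the distribution with $R_0(y)=\rho/q$ for $y\ne\flat$. Let $\chi(\sharp):=1$, $\chi(\flat):=-1$, and $\chi:=0$ elsewhere. Given $\varphi:W\to[-\delta,\delta]$, set
\begin{align*}
R(y|(us,0))&:=C(y|s):=(1-\delta)/q+\delta\,{\bf 1}\{y=s\},\\
R(y|(u,1))&:=R(y|\omega):=1/q,\\
R(y|x^\pm)&:=(1\pm\varphi(x)\chi(y))/q\qquad(x\ge z_K).
\end{align*}
All other states, including $z_K$, emit according to $R_0$. This sensor is $\delta$-weak. The first $K$ signals have law $R_0$ whatever the path, so they carry no information.

For a word $w$, let $N_i(w)$ be one plus the number of letters $i$ in $w$, and put
\[
p_e(w):=2\,U_e(N_1(w),\dots,N_d(w))^2-1 .
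\]

\begin{lemma}\label{lem:poly}
Given $X_{K+l}\in W$, the word $O_{K+1}\cdots O_{K+l}$ is uniform on ${\bf Y}^l$. Moreover, from $e$ and a rational $\varphi_0\in(0,\delta]$, one can compute $c>0$ and a rational $\varphi$ with $|\varphi|\le\varphi_0$ such that, for all $l\ge0$ and $w\in{\bf Y}^l$,
\begin{multline*}
\EE[\varphi(X_{K+l})\mid X_{K+l}\in W,\ O_{K+1}\cdots O_{K+l}=w]\\
=c\,2^{-l}p_e(w).
\end{multline*}
\end{lemma}

\begin{proof}
Given $X_{K+l}\in W$, the chain makes $l$ steps of $P_0$ from $z_K$. Let $I\subseteq\{1,\dots,l\}$ be the set of heads, with the coin also tossed at $\omega$. The matrix $C$ is symmetric and stochastic. Hence the signals are independent and uniform given $I$, so $I$ remains uniform given $w$. If $|I|\le D$, the stored letters are conditionally independent with laws $C(\cdot|w_i)$, $i\in I$.

Let $\varphi(u,i)=\varphi(u)$, and let $\varphi=0$ on the other working states. The conditional expectation is then
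\[
2^{-l}\sum_{|I|\le D}(C^{\otimes|I|}\varphi)(w_I),
\]
where $w_I$ is the subword at the positions in $I$. Since $C$ is invertible, the functions $C^{\otimes j}\varphi$ on ${\bf Y}^j$, $0\le j\le D$, can be prescribed arbitrarily. Now $p_e(w)$ is a rational linear combination of products $\prod_i\binom{N_i(w)-1}{j_i}$ with $\sum_ij_i\le D$. Such a product counts the sets $I$ for which $w_I$ consists of exactly $j_i$ letters $i$ for each $i\le d$. This yields the identity with $c=1$, and we rescale $\varphi$.
\end{proof}

\subsection{Optimality of threshold policies}

\begin{theorem}\label{thm:threshold}
For every rational $\delta\in(0,1/2)$, there are fixed ${\bf X},{\bf Y},P,\nu,F,G$ with the following properties. The model is monotone for a total order, has no downward moves, and satisfies Assumptions~\ref{a1}--\ref{a3}. It is undecidable, given a $\delta$-weak sensor $R$, whether some threshold policy is average optimal.
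\end{theorem}

\begin{proof}
We use the model above, with $\varphi$ from Lemma~\ref{lem:poly}. Let
\[
f_k:=\EE[F(X_{k+1})\mid O_1,\dots,O_k].
\]
For every bounded stopping time $\tau$, the choice of $G$ gives
\begin{multline}\label{eq:excess}
\EE\sum_{k=0}^\tau(F(X_k)-\bar J)+G\\
=\sum_{k\ge0}\EE\big[(f_k-\bar J)({\bf 1}\{\tau>k\}-{\bf 1}\{K>k\})\big].
\end{multline}
The sequence $\EE f_k=\nu P^{k+1}F$ is nondecreasing and equals $\bar J$ at $k=K$. Thus \eqref{eq:excess} is nonnegative for deterministic $\tau$ and vanishes for $\tau=K$. Never restarting costs $1$. The best threshold policy therefore has cost $\bar J$, and it suffices to prove that $J<\bar J$ if and only if $U_e$ has a zero in $\mathbb N^d$.

For $k\le K$, $f_k$ is deterministic, so these terms of \eqref{eq:excess} are nonnegative for every $\tau$. We compute $f_{K+l}$, $l\ge1$, on the event $O_{K+1}\cdots O_{K+l}=w$. Consider the joint probabilities of this event and of $X_{K+l}$ lying in $W$, in $W^-\cup W^+$, and in $\{o,\top\}$. After division by $a(1-\eta)^{l-1}q^{-l}$, they equal $1-\eta$, $\eta$ and $t_l$, respectively. With $\xi:=(1-a)/a$, the last quantity satisfies
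\[
t_1=qR_0(w_1)\,\xi,\qquad t_{i+1}=qR_0(w_{i+1})\,\frac{t_i+\eta}{1-\eta}.
\]
By Lemma~\ref{lem:poly}, the share of $W^+$ in the second quantity is $(1+\sigma(w))/2$, where
\[
\sigma(w)=c\,2^{1-l}p_e(w_1\cdots w_{l-1})\chi(w_l),\qquad|\sigma(w)|\le\varphi_0 .
\]
The next state is $\top$ exactly when the current one is in $W^+\cup\{o,\top\}$. Hence
\begin{equation}\label{eq:f}
f_{K+l}=\frac{t_l+\eta(1+\sigma(w))/2}{1+t_l},
\end{equation}
which is strictly increasing in both $t_l$ and $\sigma(w)$.

The choice of $\rho$ gives $(\rho\xi+\eta)/(1-\eta)=\xi$, and $qR_0(\flat)\ge1$. It follows that $t_l\ge\rho\xi$ always, that $t_l=\rho\xi$ if $w$ contains no $\flat$, and that $t_l\ge\xi$ if $w_l=\flat$. Since $1+\rho\xi=(1-\eta)/a$, formula \eqref{eq:Jbar} reads
\[
\bar J=\frac{\rho\xi+\eta/2}{1+\rho\xi}.
\]
As $\xi>\rho\xi$, we can fix $\varphi_0$, independently of $e$, so small that \eqref{eq:f} is at least $\bar J$ whenever $w_l=\flat$.

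Suppose that $U_e$ has no zero. Then $p_e\ge1$, so $\sigma(w)\ge0$ whenever $w_l\ne\flat$. Thus $f_k\ge\bar J$ for all $k>K$, and \eqref{eq:excess} is nonnegative for every $\tau$. By Lemma~\ref{lem:red}, $J=\bar J$.

Suppose that $U_e$ has a zero. Take a word $v$ over $\{1,\dots,d\}$ with $p_e(v)=-1$. Let $\tau$ be the first time $k>K$ at which $O_{K+1}\cdots O_k$ is not a prefix of $v\sharp$. Then $\tau$ is bounded. We have $f_k=\bar J$ along all proper prefixes of $v\sharp$, including the empty one, and $f_k<\bar J$ at $v\sharp$. This word has positive probability, so \eqref{eq:excess} is negative and $J<\bar J$.
\end{proof}

\begin{remark}
Only the sensor depends on $e$, so the bound on the threshold in \cite[Theorem 3]{APZ26} is the same for all these instances. In contrast, there is no computable $H(e)$ such that $J<\bar J$ implies $J_{H(e)}<\bar J$, since it would decide the problem.
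\end{remark}

\section{Uncomputability of the optimal average cost}

In Theorem~\ref{thm:threshold}, $J$ can still be approximated, by Theorem~\ref{thm:positive}. We now show that this fails for general monotone models. Throughout this section ${\bf Y}=\{0,1\}$ and
\[
\kappa_0:=\frac{1-3\eta}{2},\quad\kappa_1:=\frac{1+\eta}{2},\quad\kappa(w):=\prod_i\kappa_{w_i}.
\]
Note that $\kappa_0+\kappa_1=1-\eta$ and $0<\kappa_0<1/2<\kappa_1$.

\subsection{Blocks with prescribed likelihood}

For ${\bf n}\in\mathbb N^d$, define the \emph{codeword}
\[
v({\bf n}):=00\,1^{n_1}0\,1^{n_2}0\cdots1^{n_d}0\,1 .
\]
It contains $00$ only at its beginning and ends with $1$, and no codeword is a proper prefix of another. Therefore distinct occurrences of codewords in any word are disjoint. For a polynomial $p$ and $\epsilon>0$, put
\[
\Lambda_p(w):=\prod\big(1+\epsilon^{|v({\bf n})|}p({\bf n})\big),
\]
where the product is over all occurrences of codewords $v({\bf n})$ in $w$.

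\begin{lemma}\label{lem:prod}
There is an absolute constant $b\ge2$ with the following property. From an integer polynomial $p({\bf n})$ of degree at most $D+1$, one can compute $b\times b$ matrices $T_0,T_1$, affine in $\epsilon$ with integer coefficients, such that
\[
(T_{w_1}\cdots T_{w_k})_{11}=\Lambda_p(w)\quad\text{for all words }w.
\]
Their last rows and columns vanish. At $\epsilon=0$, their only nonzero entry is $(T_y)_{11}=1$.
\end{lemma}

\begin{proof}
Let $\hat p(v({\bf n})):=p({\bf n})$, and let $\hat p:=0$ on all other words. Equip a deterministic automaton recognizing the codewords with a register that initially holds $p$. Each $1$ in the run $1^{n_i}$ shifts the $i$th variable of the register by one. On acceptance, the constant term of the register is $p({\bf n})$. These operations are linear on a direct sum of copies of the space of polynomials of degree at most $D+1$, with one copy for each state of the automaton. Thus $\hat p(w)=\mathbf aA_{w_1}\cdots A_{w_k}\mathbf c$ for integer vectors $\mathbf a,\mathbf c$ and integer matrices $A_0,A_1$ of fixed size. Set
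\[
T_y:=\begin{pmatrix}1&\epsilon\,\mathbf aA_y&0\\ \epsilon A_y\mathbf c&\epsilon A_y&0\\0&0&0\end{pmatrix}.
\]
Expand the $(1,1)$ entry of the product according to the excursions from the first coordinate. We obtain the sum of $\prod_I\epsilon^{|I|}\hat p(w_I)$ over all families of disjoint intervals $I$ of length at least two. Only occurrences of codewords contribute. They are pairwise disjoint, so the sum equals $\Lambda_p(w)$.
\end{proof}

A \emph{block} is a finite totally ordered set with a substochastic matrix $Q$, an entrance distribution and a sensor. Its \emph{output} is the nonempty word emitted from entrance until exit, one signal for each step spent in the block.

\begin{lemma}\label{lem:block}
Let $p$ be as in Lemma~\ref{lem:prod}, and let $\alpha\in(0,1/4]$ be rational. For all sufficiently small rational $\epsilon>0$, there is a rational block with $2b$ states and a $\delta$-weak sensor such that:
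\begin{enumerate}
\item[(i)] each nonempty $w$ is the output with probability $Z\kappa(w)\Lambda_p(w)$, for a rational constant $Z\ge\eta$;
\item[(ii)] the exit probability is at least $(1-\alpha)\eta$ in every state;
\item[(iii)] $Q(x,x')$ is nonincreasing in $x$ for every $x'$.
\end{enumerate}
The construction is effective, and one can check whether it succeeds for a given $\epsilon$.
\end{lemma}

\begin{proof}
Choose $u\in\mathbb Q^b$ with strictly increasing entries, zero sum and $|u_i|<\alpha$. Let $S$ be a rational matrix whose first column is the vector ${\bf 1}$ of ones, whose other columns form a basis of the zero-sum vectors, and whose last column is $u$. The first row of $S^{-1}$ is then $\mu:=(1/b,\dots,1/b)$. Put
\[
M_y:=\kappa_yST_yS^{-1},\qquad g:={\bf 1}+u .
\]
By Lemma~\ref{lem:prod},
\begin{equation}\label{eq:series}
\mu M_{w_1}\cdots M_{w_k}g=\kappa(w)\Lambda_p(w).
\end{equation}

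At $\epsilon=0$, all entries of $M_y$ equal $\kappa_y/b$. Hence, for small $\epsilon$, both matrices are positive and $M_0+M_1$ has row sums less than one. Define
\[
h:=\sum_{k\ge0}(M_0+M_1)^kg,\qquad \tilde M_y(i,j):=M_y(i,j)\frac{h_j}{h_i}.
\]
The vector $h$ is rational, and the $i$th row of $\tilde M_0+\tilde M_1$ sums to $1-g_i/h_i$.

The states of the block are the pairs $(i,s)\in\{1,\dots,b\}\times\{0,1\}$, ordered lexicographically. The state $(i,s)$ emits $s$ with probability $1/2+\delta$. Let $Q((i,s'),(j,s)):=Q_s(i,j)$, where
\[
Q_s:=\frac{\tilde M_0+\tilde M_1}{2}+\frac{\tilde M_s-\tilde M_{1-s}}{4\delta}.
\]
Then
\begin{equation}\label{eq:mix}
(\tfrac12+\delta)Q_y+(\tfrac12-\delta)Q_{1-y}=\tilde M_y,
\end{equation}
and the exit probability from $(i,s)$ is $g_i/h_i$. Give $(j,s)$ the entrance probability $Z\sum_i\mu_ih_iQ_s(i,j)$, where $Z:=1/(\mu h-1)$. These numbers sum to one because $\mu g=1$. By \eqref{eq:mix}, and since the factors $h_j/h_i$ telescope, the output $w$ has probability $Z$ times \eqref{eq:series}.

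It remains to check the inequalities, including the positivity of $Q_s$. At $\epsilon=0$ we have $h_i=1/\eta+u_i$. Therefore
\begin{gather*}
Z=\frac{\eta}{1-\eta}>\eta,\qquad
\frac{g_i}{h_i}=\eta\,\frac{1+u_i}{1+\eta u_i}>(1-\alpha)\eta,\\
Q_s(i,j)=\Big(\frac{1-\eta}{2}+\frac{2s-1}{4}\Big)\frac{h_j}{b\,h_i}.
\end{gather*}
The last expression is positive and strictly decreasing in $i$. These finitely many strict inequalities persist for small $\epsilon$, and they can be tested in rational arithmetic.
\end{proof}

\subsection{A monotone model made of two blocks}

Let $p_1,p_2$ be polynomials as in Lemma~\ref{lem:prod} that are nonnegative on $\mathbb N^d$. Let $B_1,B_2$ be their blocks for common $\alpha$ and $\epsilon$, with constants $Z_1,Z_2$, and write $\Lambda_i:=\Lambda_{p_i}$. Reverse the order of $B_1$ and form
\[
{\bf X}:\qquad\bot<B_1<z<m<B_2<\top .
\]
The states $\bot,\top$ are absorbing, and $\bot,\top,z$ emit fair bits. The block $B_1$ exits to $\bot$, and $B_2$ exits to $\top$. The state $m$ moves to $\bot$, $m$, $\top$ with probabilities $\alpha\eta$, $1-\eta$, $(1-\alpha)\eta$. It emits $y$ with probability $\kappa_y/(1-\eta)$, so the whole sensor is $\delta$-weak.

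Fix rationals $c_1,c_2\in(0,\eta/8]$. From $z$, the chain moves to $\bot$ with probability $\alpha\eta$ and to $\top$ with probability $\eta/2$. It enters $m$, $B_1$, $B_2$ with probabilities $\lambda_0,\lambda_1,\lambda_2$, using the entrance distributions of the blocks. These probabilities are determined by normalization and by
\[
\lambda_i=\frac{\lambda_0c_i\eta}{(1-\eta)Z_i},\qquad i=1,2.
\]
In particular, $\lambda_1,\lambda_2\le\eta/4$. Let $\nu$ be concentrated at $z$, let $F(x)$ be the probability of absorption in $\top$ from $x$, and let $G\ge0$ be arbitrary. Finally, put
\[
\Psi(x,y):=\frac{c_2y+1-\alpha}{c_1x+\alpha},\qquad\Psi_w:=\Psi(\Lambda_1(w),\Lambda_2(w)).
\]

\begin{lemma}\label{lem:model}
This model is monotone and $PF=F$. Moreover,
\[
\min\Big\{\frac1{2\alpha},\ \inf_w\Psi_w\Big\}\le\frac{J}{1-J}\le\Psi_v
\]
for every nonempty concatenation $v$ of codewords.
\end{lemma}

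\begin{proof}
We compare the rows of $P$ at consecutive states. The comparisons with $\bot$ and $\top$ are trivial, and those within a block follow from Lemma~\ref{lem:block}(iii). Three comparisons remain.
\begin{itemize}
\item A state of $B_1$ moves below $z$ surely, and to $\bot$ with probability at least $3\eta/4$. The state $z$ moves below $z$ with probability $\alpha\eta+\lambda_1\le\eta/2$.
\item The state $m$ moves below $m$ only by going to $\bot$, with the same probability as $z$ does. It moves to $\top$ with probability at least $3\eta/4$, whereas $z$ moves above $m$ with probability $\eta/2+\lambda_2\le3\eta/4$.
\item A state of $B_2$ moves above $m$ surely, and to $\top$ with probability at least $(1-\alpha)\eta$. The latter is the probability that $m$ moves above $m$.
\end{itemize}
In each case the higher row stochastically dominates the lower one. Hence $P$ is stochastically monotone, and $F=\lim_kP^k{\bf 1}_{\{\top\}}$ is nondecreasing with $PF=F$.

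By Lemma~\ref{lem:red}, $J=\beta$. Thus $J/(1-J)$ is the infimum, over observed words, of the posterior odds of absorption in $\top$ against absorption in $\bot$.

Let $\pi_\top(w)$ be the probability that the chain emits exactly $w$ before absorption and is absorbed in $\top$. Define $\pi_\bot(w)$ likewise. For the empty word their ratio is $1/(2\alpha)$. For nonempty $w$, Lemma~\ref{lem:block}(i) gives
\begin{align*}
\pi_\top(w)&=\frac{\lambda_0\eta}{1-\eta}\,\kappa(w)\big(c_2\Lambda_2(w)+1-\alpha\big),\\
\pi_\bot(w)&=\frac{\lambda_0\eta}{1-\eta}\,\kappa(w)\big(c_1\Lambda_1(w)+\alpha\big),
\end{align*}
with ratio $\Psi_w$. After absorption, the signals are fair bits in either state. All posterior odds are therefore ratios of two linear combinations, of $\pi_\top$ and of $\pi_\bot$, with the same nonnegative coefficients. This proves the lower bound.

For the upper bound, suppose that $v1^k0^l$ is observed, and let $T$ be its length. The joint probability of this observation and of $X_{T+1}=\top$, multiplied by $2^T$, equals
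\[
\sum_{w\text{ prefix of }v1^k0^l}2^{|w|}\pi_\top(w),
\]
and similarly for $\bot$. Appending $1^k0^l$ creates no new occurrence of a codeword. Hence all prefixes that extend $v$ have ratio $\Psi_v$, and their total weight is at least a positive constant times $(1+\eta)^k$. The proper prefixes of $v$ contribute a fixed amount.

The only paths not yet counted are those not absorbed by time $T+1$. All exit probabilities from $B_1$, $m$ and $B_2$ are at least $(1-\alpha)\eta$, so these paths contribute at most
\[
\frac{2^T(\pi_\top+\pi_\bot)(v1^k0^l)}{(1-\alpha)\eta}=O\big((1+\eta)^k(1-3\eta)^l\big).
\]
Letting $l\to\infty$ and then $k\to\infty$, we see that the odds tend to $\Psi_v$.
\end{proof}

\subsection{The possible values of the optimal cost}

Let $N:=4b+4$, an absolute constant. Denote by $\mathcal M_\delta$ the class of models that have $N$ states, are monotone for a total order, satisfy Assumption~\ref{a1}, and have a binary $\delta$-weak sensor.

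\begin{theorem}\label{thm:main}
Let $\delta\in(0,1/2)$ be rational.
\begin{enumerate}
\item[(a)] For each rational $\zeta\in(0,1)$, no algorithm distinguishes the models in $\mathcal M_\delta$ with $J=0$ from those with $J\ge1-\zeta$.
\item[(b)] The optimal average costs of the models in $\mathcal M_\delta$ are exactly the upper semicomputable numbers in $[0,1]$.
\end{enumerate}
Both statements hold for any prescribed rational $G\ge0$.
\end{theorem}

\begin{proof}
(a) Put $\theta:=(1-\zeta)/\zeta$, and choose $\alpha,c_1,c_2$ with $1/(2\alpha)\ge\theta$ and $c_2/c_1\ge\theta$. Given $e$, take $p_1:=1$ and $p_2:=U_e^2$, and halve $\epsilon$ until both block constructions succeed.

If $U_e$ has no zero, then $\Lambda_2\ge\Lambda_1$, so
\[
\Psi_w\ge\min\{c_2/c_1,(1-\alpha)/\alpha\}\ge\theta
\]
for all $w$. Lemma~\ref{lem:model} gives $J\ge1-\zeta$. If $U_e({\bf n})=0$, then along the powers of $v({\bf n})$ we have $\Lambda_2=1$ and $\Lambda_1\to\infty$. Lemma~\ref{lem:model} gives $J=0$.

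(b) One inclusion is in Lemma~\ref{lem:red}. For the other, the values $0$ and $1$ are obtained with constant $F$. Let $j\in(0,1)$ be upper semicomputable. Then so is $\theta:=j/(1-j)$. Choose $\alpha$ and $c_1$, and then $c_2$, so small that
\[
\frac1{2\alpha}>\theta,\qquad\frac{1-\alpha}{c_1+\alpha}>\theta,\qquad\frac{c_2}{c_1}<\theta .
\]

\smallskip\noindent\emph{Step 1: a critical exponent.}
For $t>1$, let $\psi(t):=\min_{x\ge1}\Psi(x,x^t)$. We have
\begin{equation}\label{eq:coercive}
\Psi(x,x^t)\ge\frac{c_2\,x^{t-1}}{c_1+\alpha},\qquad x\ge1.
\end{equation}
Thus the minimum can be restricted to an explicit compact interval, locally uniformly in $t$. It follows that $\psi$ is continuous and is computable at rational points. It is also nondecreasing.

Since $\Psi(x,x)\to c_2/c_1<\theta$ as $x\to\infty$, we have $\psi(t)<\theta$ for $t$ near $1$. As $t\to\infty$, the minimizers tend to $1$ by \eqref{eq:coercive}, and hence $\psi(t)\to\Psi(1,1)>\theta$. Therefore
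\[
t_*:=\inf\{t>1:\psi(t)>\theta\}
\]
lies in $(1,\infty)$ and satisfies $\psi(t_*)=\theta$.

The set of pairs $(n_1,n_2)\in\mathbb N^2$ with $n_2/n_1>t_*$ is recursively enumerable. Indeed, this inequality holds exactly when $n_2>n_1$ and some rational number is greater than $\theta$ and less than $\psi(n_2/n_1)$. Let $e$ represent this set as in \eqref{eq:mrdp}. Fix an integer $M\ge t_*$, and apply the construction to
\[
p_1:=n_1,\qquad p_2:=n_2+1+Mn_1U_e({\bf n})^2,
\]
with a sufficiently small $\epsilon\le(2M)^{-2}$.

\smallskip\noindent\emph{Step 2: the lower bound.}
Whether or not $U_e({\bf n})$ vanishes, $p_2({\bf n})\ge t_*n_1+1$. Put $s:=\epsilon^{|v({\bf n})|}\le\epsilon^{n_1}$, so that $M^2n_1^2s\le1$. Since $\exp(x)\le1+x+x^2$ on $[0,1]$,
\begin{align*}
(1+sp_1)^{t_*}&\le1+t_*sn_1+M^2n_1^2s^2\\
&\le1+s(t_*n_1+1)\le1+sp_2 .
\end{align*}
Multiplying over all occurrences of codewords gives $\Lambda_2(w)\ge\Lambda_1(w)^{t_*}$, and $\Lambda_1(w)\ge1$. Hence $\Psi_w\ge\psi(t_*)=\theta$ for all $w$. By Lemma~\ref{lem:model}, $J/(1-J)\ge\theta$.

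\smallskip\noindent\emph{Step 3: the upper bound.}
Fix a rational $t>t_*$ and a real $x>1$. There are zeros ${\bf n}$ of $U_e$ with $n_2=tn_1$ and $n_1\to\infty$, and along them $sn_1\to0$. Let $v$ consist of $\lceil(\ln x)/(sn_1)\rceil$ copies of $v({\bf n})$. Since $p_2/p_1=t+1/n_1$, we obtain $\Lambda_1(v)\to x$ and $\Lambda_2(v)\to x^t$. By Lemma~\ref{lem:model}, $J/(1-J)\le\Psi(x,x^t)$. Taking the infimum over $x$ and letting $t\downarrow t_*$ gives $J/(1-J)\le\theta$. Thus $J=j$.
\end{proof}

The last statement shows what is lost in the vanishing discount method and in finite-memory control.

\begin{corollary}
For every rational $\delta\in(0,1/2)$, there is a single model in $\mathcal M_\delta$ for which each of the following integers is finite for all $k\in\mathbb N$, but is not bounded by any computable function of $k$:
\begin{enumerate}
\item[(i)] the least $H$ with $J_H\le J+1/k$;
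\item[(ii)] the least number of memory states of a deterministic finite-state controller with average cost at most $J+1/k$;
\item[(iii)] the least $T\ge2$ such that $|(1-\gamma)V_\gamma-J|\le1/k$ for all $\gamma\in[1-1/T,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b), choose a model whose cost $J$ is not computable. Finiteness follows from Lemma~\ref{lem:red}, because a bounded stopping rule needs only finite memory. One can compute $J_H$, the best cost among the finitely many deterministic controllers of bounded size, and $V_\gamma$ for rational $\gamma<1$ to any accuracy. A computable bound in (i), (ii) or (iii) would therefore make $J$ computable.
\end{proof}

\begin{remark}
In Theorems~\ref{thm:threshold} and~\ref{thm:main}, the kernel $P$ depends on $\delta$: weaker sensors are paired with longer lifetimes. We make no claim about the limit $\delta\downarrow0$ for a fixed kernel. We also leave open whether $J$ can be approximated for weak sensors when there are no downward moves but $P$ is not stochastically monotone.
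\end{remark}

\end{document}
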